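\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\StackMST}{\textsc{StackMST}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Stackelberg Minimum Spanning Tree Game with Bounded Cost Ratio Has Approximation Threshold 4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg Minimum Spanning Tree game, a leader prices the blue edges of an $n$-vertex graph whose red edges have fixed costs, and is paid for the blue edges of a minimum spanning tree. Let $W$ be the ratio between the largest and the smallest red cost. Cardinal, Demaine, Fiorini, Joret, Langerman, Newman, and Weimann showed that maximizing the revenue is APX-hard for $W=2$, and that a single price is a $(1+\ln W)$-approximation.

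We determine the best approximation ratio that can be guaranteed for all fixed~$W$. We give a deterministic $(4-1/W)$-approximation algorithm running in time $n^{O(W)}$, and we prove that for every $\varepsilon>0$ there is a constant $W$ for which a $(4-\varepsilon)$-approximation is NP-hard. The algorithm rounds a new linear relaxation, of size $n^{O(W)}$, whose worst integrality gap over all $W$ is exactly~$4$. The relaxation known before has gap $\Theta(\log W)$.
\end{abstract}

\section{Introduction}

Imagine that you lease out some of the links of a communication network, and that a client is about to rent a cheapest set of links connecting all locations. The other links belong to rival carriers, whose tariffs are public and are whole numbers between $1$ and $W$. The easiest policy is to charge the same amount for all of your links, but this can forfeit a factor of about $\ln W$ in revenue. Must every efficient pricing method suffer a loss that grows with $W$? We show that if $W$ is regarded as a constant, the answer is no: the unavoidable loss tends to a factor of exactly $4$, assuming $\mathrm{P}\ne\mathrm{NP}$.

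The model is the \emph{Stackelberg Minimum Spanning Tree} game, \StackMST, of Cardinal et al.~\cite{CDF11}. An instance is a multigraph $G=(V,R\cup B)$ on $n$ vertices, with \emph{red} edges $R$ and \emph{blue} edges $B$, such that $(V,R)$ is connected. Each red edge $e$ has a cost $c(e)>0$ (red edges of cost zero can be contracted). The \emph{leader} chooses a price $p(e)$, possibly infinite, for each blue edge. The \emph{weight} of an edge is its cost or its price. The \emph{follower} then buys a spanning tree of minimum weight, breaking ties in favor of blue edges. The leader's \emph{revenue} is the total price of the blue edges bought, and $\OPT$ is the largest possible revenue. The \emph{cost ratio} is $\max c/\min c$. Factors polynomial in the input length are omitted from running times.

\paragraph{Related work.}
Cardinal et al.~\cite{CDF11} proved that \StackMST\ is APX-hard with red costs in $\{1,2\}$. They also analyzed \emph{Best-out-of-$k$}, which tries each of the $k$ distinct red costs as a common price for all blue edges. With cost ratio $W$, its approximation ratio is at most $\min\{k,\,1+\ln|B|,\,1+\ln W\}$. They showed that their linear relaxation has an integrality gap of the same order in each of the three parameters. They asked whether a constant ratio is achievable, and proposed the study of stronger relaxations. For general graphs with bounded cost ratio, we know of no published improvement on $1+\ln W$, and of no published lower bound beyond APX-hardness.

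More is known for special graphs. The problem is NP-hard on planar graphs and polynomial for bounded treewidth~\cite{CDF13}. Bil\`o, Gual\`a, Leucci, and Proietti~\cite{BGLP15} gave a $(7/4+\varepsilon)$-approximation for complete graphs whose red edges form a tree. Logarithmic guarantees for a single price hold in far more general games~\cite{BBM08,BHK12}, and the shortest-path game is hard to approximate within $2-\varepsilon$~\cite{BCKLN10}.

The constant $4$ also arises in a different problem, graph vertex pricing. Balcan and Blum~\cite{BB07} gave a $4$-approximation for it, which Lee~\cite{L15} proved optimal under the Unique Games Conjecture. Lee, following Khandekar et al.~\cite{KKMS09}, uses the acyclic digraphs of Alon et al.~\cite{ABGLS07}, in which no directed cut contains much more than a quarter of the arcs. We borrow this idea, but need no conjecture. Our reduction also uses partition systems in the style of Feige~\cite{F98}. The probabilities in our rounding are those of Alaei's online selection rule~\cite{A14}, a basic example of online contention resolution~\cite{FSZ16}.

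\paragraph{Our results.}
We prove the following.
\begin{enumerate}
\item For every $\varepsilon>0$ there is a constant $W$ such that \StackMST\ with red costs in $\{1,\dots,W\}$ is NP-hard to approximate within $4-\varepsilon$ (Section~\ref{sec:hard}).
\item With cost ratio at most $W$, there is a deterministic $(4-1/W)$-approximation running in time $n^{O(W)}$ (Section~\ref{sec:alg}). Hence, unless $\mathrm{P}=\mathrm{NP}$, \emph{a ratio $\rho$ is achievable in polynomial time for every fixed $W$ if and only if $\rho\ge4$.}
\item The relaxation behind the algorithm has integrality gap $4$, in the worst case over all $W$. Smaller versions of it give ratio $4+\varepsilon$ in time $(2W)^{O(W)}n^{O(\log(2W)/\varepsilon)}$, and ratio $O(\sqrt{\log (2W)})$ in time $(2W)^{O(W)}n^{O(1)}$ (Section~\ref{sec:lp}).
\end{enumerate}
The algorithms do not run in polynomial time when $W$ is unrestricted. We also do not determine the best ratio for an individual value of $W$, only its limit as $W$ grows.

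\section{Basic Results}
\label{sec:basic}

Blue loops are never bought, so we delete them. We write $[m]=\{1,\dots,m\}$. Let $R_{<\theta}$ be the set of red edges of cost less than $\theta$. A \emph{$\theta$-cluster} is the vertex set of a component of $(V,R_{<\theta})$, and a \emph{cluster} is a $\theta$-cluster for some $\theta$. An edge \emph{leaves} a vertex set if it has exactly one end in it.

Let $F\subseteq B$, and let $p$ assign positive prices to $F$. The pair $(F,p)$ is \emph{sellable} if no $e\in F$ lies on a cycle of $F\cup R_{<p(e)}$. Deleting edges from $F$ preserves this property. Our first lemma is a reformulation of Lemmas~1 and~2 of~\cite{CDF11}.

\begin{lemma}
\label{lem:sell}
If $(F,p)$ is sellable and all other blue edges have infinite price, then the follower buys all of $F$. Moreover, $\OPT$ is attained by a sellable pair whose prices are red costs.
\end{lemma}
\begin{proof}
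The edges that Kruskal's algorithm examines before $e\in F$ belong to $F\cup R_{<p(e)}$, so $e$ is accepted. Conversely, let $F$ be the set of blue edges of positive price in a minimum spanning tree $T$. A cycle of $F\cup R_{<p(e)}$ through $e\in F$ would contain a red edge cheaper than $e$ between the two components of $T-e$. So $(F,p)$ is sellable. No price in a sellable pair exceeds $\max c$, and rounding $p(e)$ up to a red cost does not change $R_{<p(e)}$.
\end{proof}

An instance is \emph{reduced} if $n\ge2$ and every cluster other than $V$ is left by some blue edge. The next lemma allows an approximation algorithm to consider only reduced instances.

\begin{lemma}
\label{lem:reduce}
In polynomial time one can partition $V$ and build on each part $V'$ an instance that is reduced or has a single vertex, with the following properties. Its red costs occur in $G$, and its $\theta$-clusters are the nonempty intersections of $V'$ with the $\theta$-clusters of $G$. The blue edge sets of the new instances partition $B$, and a pair is sellable in $G$ if and only if its restriction to each new instance is sellable.
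\end{lemma}
\begin{proof}
Suppose that no blue edge leaves a cluster $C\ne V$, and let $f$ be a cheapest red edge leaving $C$. Replace $G$ by two instances. One is $G[C]$. The other is obtained by deleting the edges inside $C$ and merging $C$ into the outer end of $f$.

If $\theta\le c(f)$, no edge of $B\cup R_{<\theta}$ leaves $C$. So the $\theta$-clusters and the cycles of $F\cup R_{<\theta}$ are divided between the two instances. If $\theta>c(f)$, the merged vertices are connected among themselves by edges of $R_{<\theta}$, and the clusters are again as stated. In this case an edge of $F$ inside $C$ lies on a cycle of $F\cup R_{<\theta}$ both before and after the operation. For any other edge of $F$, merging a connected set does not affect whether it lies on such a cycle. Now recurse on both instances.
\end{proof}

\section{Inapproximability}
\label{sec:hard}

\begin{theorem}
\label{thm:hard}
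For every $\varepsilon>0$ there is an integer $W$ such that \StackMST\ is NP-hard to approximate within $4-\varepsilon$, even when the red edges form a tree and have costs in $\{1,\dots,W\}$.
\end{theorem}

The reduction builds gadgets in a constant number of phases, each at a lower cost scale than the previous one. The leader can either earn revenue in a gadget or \emph{reserve} it. A gadget has $d$ options, each a list of vertices in earlier gadgets, and it can earn in proportion to the reserved fraction of its best option. In a yes-instance, reserving a few gadgets lets all the others earn in full. In a no-instance, no option is much better than a random list. Reserving a fraction $r$ then yields about $r(1-r)\le1/4$ of the full amount.

We need three ingredients: a hard choice among options, a rule for linking the phases, and a graph that prevents a gadget from combining its options. Throughout this section, $1/\eta\ge2$ is a fixed integer.

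\paragraph{Selection systems.}
A \emph{$(d,s)$-selection system} on a finite set $I$ is a map $\sigma:I\times[d]\times[s]\to I$. \emph{Option $j$} of $u\in I$ is the list $\sigma(u,j,1),\dots,\sigma(u,j,s)$. For $f:I\to[0,1]$, let
\[
f^*(u)=\max_{j\in[d]}\ \frac1s\sum_{i=1}^s f(\sigma(u,j,i)).
\]
The system is \emph{coverable} if some $A\subseteq I$ with $|A|\le\eta|I|$ contains an entire option of every $u\in I$. It is \emph{mixing} if every $f:I\to[0,1]$ satisfies
\[
\E_{u\in I}\ \max\{0,\ f^*(u)-\E f\}\le\eta .
\]

\begin{lemma}
\label{lem:select}
There are constants $d\ge2$ and $s$, depending only on $\eta$, for which it is NP-hard to distinguish coverable $(d,s)$-selection systems from mixing ones.
\end{lemma}
\begin{proof}
We use two standard results. The first is the hardness of \textsc{LabelCover}~\cite{ALMSS98,R98,F98}. An instance is a bipartite graph $(X,Y,\mathcal E)$, regular on each side, with a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling of $X$ by $\Sigma$ and of $Y$ by $\Gamma$ satisfies $e=xy$ if $\pi_e$ maps the label of $x$ to that of $y$. For every $\delta>0$ there are constant degrees and alphabets, with $|\Sigma|\ge2$, for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges.

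The second is the existence of explicit expanders of every size (see, e.g.,~\cite{D07}, and take powers). For a constant $\Delta=\Delta(\eta)$, one can build in polynomial time a $\Delta$-regular multigraph on $X$ whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\eta/3,\eta/3]$.

Let $Q=1/\eta$, $\delta=\eta^3/(27Q)$, and $I=\mathcal E\times[Q]^\Gamma$. For $x\in X$ and $a\in\Sigma$, form a list $\mathcal L(x,a)$ as follows. For every edge $e=xy$, every edge $e'$ incident to $y$, and every $z\in[Q]^\Gamma$ with $z(\pi_e(a))=1$, include the entry $(e',z)$. These lists have a common constant length. Given $u=(e,z)\in I$, let $x_1,\dots,x_\Delta$ be the expander neighbors of the end of $e$ in $X$. For each $(a_1,\dots,a_\Delta)\in\Sigma^\Delta$, the concatenation of the lists $\mathcal L(x_i,a_i)$ is an option of $u$.

Suppose that a labeling $\phi$ satisfies all edges. Let $A$ consist of the pairs $(xy,z)$ with $z(\phi(y))=1$. Then $|A|=\eta|I|$, and $A$ contains $\mathcal L(x,\phi(x))$ for every $x$. So the system is coverable.

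Suppose now that no labeling satisfies more than a $\delta$ fraction of the edges, and let $f:I\to[0,1]$. Let $f_y(z)$ be the average of $f(e',z)$ over the edges $e'$ incident to $y$. For $b\in\Gamma$, put
\[
\beta_y(b)=\E[f_y(z)\mid z(b)=1]-\E f_y .
\]
The functions $(Q\cdot\mathbf 1[z(b)=1]-1)/\sqrt{Q-1}$, for $b\in\Gamma$, are orthonormal, and their inner products with $f_y$ are $\beta_y(b)/\sqrt{Q-1}$. Bessel's inequality gives $\sum_b\beta_y(b)^2\le Q$. Thus $\Gamma_y=\{b:\beta_y(b)>\eta/3\}$ has at most $9Q/\eta^2$ elements.

Let $g(x)$ be the largest average of $f$ on a list $\mathcal L(x,a)$, attained at $a=a(x)$. Label $x$ with $a(x)$, and label $y$ with a random element of $\Gamma_y$ if there is one. This shows that $\pi_e(a(x))\in\Gamma_y$ for at most a fraction $9Q\delta/\eta^2=\eta/3$ of the edges $e=xy$. By regularity,
\[
\E g=\E f+\E_{e=xy}\,\beta_y(\pi_e(a(x)))\le\E f+2\eta/3 .
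\]
Finally, $f^*(u)$ is the average of $g(x_1),\dots,g(x_\Delta)$. The eigenvalue bound gives $\E|f^*-\E g|\le\eta/3$, so the system is mixing.
\end{proof}

\paragraph{Linking the phases.}
The next lemma is a weighted form of the result of Alon et al.~\cite{ABGLS07} mentioned above. We include a short proof.

\begin{lemma}
\label{lem:dag}
There are an integer $\tau$ and a rational probability distribution on integer pairs $(t',t)$ with $0\le t'<t\le\tau$ such that
\[
\E[\,r_{t'}(1-r_t)\,]\le1/4+\eta\qquad\text{for all } r_0,\dots,r_\tau\in[0,1].
\]
Every $t\in[\tau]$ occurs as the second entry with a positive probability $\alpha_t$.
\end{lemma}
\begin{proof}
Let $h=1/\eta^2$ and $\tau=2^h-1$, and write integers with $h$ bits. Choose $i\in\{0,\dots,h-1\}$ and a prefix of length $i$ uniformly. Extend the prefix by $0$ for $t'$ and by $1$ for $t$, and complete both with independent uniform bits. Given the prefix, write the means of $r_{t'}$ and $r_t$ as $\mu+\xi$ and $\mu-\xi$. The conditional expectation of $r_{t'}(1-r_t)$ is
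\[
(\mu+\xi)(1-\mu+\xi)\le(1/2+\xi)^2\le1/4+2|\xi| .
\]
The numbers $\pm\xi$ are the increments of the martingale obtained by revealing the bits of a uniform index of $r$. Hence $h\,\E\xi^2=\mathrm{Var}(r)\le1/4$, and $2\,\E|\xi|\le1/\sqrt h=\eta$.
\end{proof}

\paragraph{The selector graph.}
Given $d\ge2$ and $s$, let $m=d^2s/\eta^2$. The edge-colored graph $H(d,s)$ has two kinds of vertices. The \emph{points} are the elements of $[m]^d$. The \emph{helpers} are the pairs $(\Lambda,i)$, where $\Lambda$ is an axis-parallel line of $[m]^d$ and $i\in[s]$. If $\Lambda$ has direction $j$, this helper has \emph{type} $(j,i)$, and it is joined to each point $x\in\Lambda$ by an edge of color $(x_j,i)$.

There are $D=ms$ colors, $\lambda=m^{d-1}$ lines in each direction, and $\nu=\lambda(m+ds)$ vertices. The \emph{block} of a line consists of its $m$ points and its $s$ helpers. It induces exactly one edge of each color. For a vertex set $Z$, let $\col(Z)$ be the number of colors on the edges induced by $Z$.

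\begin{lemma}
\label{lem:selector}
Suppose that some types are declared usable, at most $\rho s$ in each direction. Let $\mathcal Z$ be a family of disjoint vertex sets containing $P$ points in total, such that every helper sharing a set with a point has a usable type. Then
\[
\sum_{Z\in\mathcal Z}\col(Z)\le\rho sP+2\eta\lambda D .
\]
\end{lemma}
\begin{proof}
There are $ds\lambda$ helpers, so at most $\eta\lambda$ sets contain more than $ds/\eta$ of them. These sets contribute at most $\eta\lambda D$.

For every other set $Z$ we count the induced edges. Call a point of $Z$ \emph{crowded} if it is adjacent to helpers in $Z$ from two different lines. A point that is not crowded has at most $\rho s$ neighbors in $Z$. Since two lines share at most one point, each helper in $Z$ is adjacent to at most $ds/\eta$ crowded points of $Z$. So these sets induce at most $\rho sP+ds\lambda\cdot ds/\eta=\rho sP+\eta\lambda D$ edges in total.
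\end{proof}

\paragraph{The construction.}
Fix $d\ge2$ and $s$, and let $\sigma$ be a $(d,s)$-selection system on $I$. Below, a \emph{constant} depends only on $\eta$, $d$, and $s$. We grow a red tree from a root $v_0$, in phases $t=1,\dots,\tau$. For each $u\in I$, phase $t$ adds $C_t$ gadgets of \emph{index} $u$, where $C_t$ is a constant. The gadgets of a phase have a common constant size, and a common number of distinguished vertices called \emph{sites}. By convention, $v_0$ is the only site of phase $0$, for every index.

Suppose that the phases before $t$ have been built. For $u\in I$ and $j\in[d]$, draw a random site as follows:
\begin{itemize}
\item draw $t'$ from the distribution of Lemma~\ref{lem:dag} conditioned on $t$, and draw $i\in[s]$ uniformly;
\item take a uniform site among those of phase $t'$ and index $\sigma(u,j,i)$.
\end{itemize}
All probabilities are multiples of $1/s_t$ for some constant integer $s_t\ge1/\eta$. So this site is a uniform entry of a list $\sigma_t(u,j,1),\dots,\sigma_t(u,j,s_t)$. Let $H_t=H(d,s_t)$, with parameters $m_t,D_t,\lambda_t,\nu_t$, and put
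\[
L_t=\frac{\nu_t}{\eta},\qquad
\gamma_t=\frac{\alpha_t}{C_t\lambda_tL_t},\qquad
\theta_{t,\ell}=\gamma_tD_t^{-\ell}\quad(0\le\ell\le L_t).
\]
Choose the constant $C_t$ so large that $\gamma_t$ is at most every red cost used so far, and $C_t|I|$ is at least the number of vertices built so far.

A gadget of phase $t$ and index $u$ has a new vertex $(a,w)$ for each vertex $a$ of $H_t$ and each word $w$ of colors of $H_t$ with $1\le|w|\le L_t$. For the empty word, $(a,\emptyset)$ denotes an existing vertex, the \emph{anchor} of $a$. The anchor of a point is $v_0$, and the anchor of a helper of type $(j,i)$ is $\sigma_t(u,j,i)$. For every word $w$ with $0\le|w|<L_t$, we add the following edges:
\begin{itemize}
\item for each vertex $a$ of $H_t$ and each color $\kappa$, a red edge between $(a,w)$ and $(a,w\kappa)$, of cost $\theta_{t,|w|+1}$;
\item for each edge of $H_t$, with point $x$, helper $y$, and color $\kappa$, a blue edge between $(x,w\kappa)$ and $(y,w)$, whose \emph{nominal price} is $\theta_{t,|w|+1}$.
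\end{itemize}
The sites of the gadget are the vertices $(x,w)$ where $x$ is a point and $|w|=L_t$.

The red edges form a tree in which costs strictly decrease away from $v_0$. The instance has size $O(|I|)$, and its costs come from a constant set of rationals.

\begin{lemma}
\label{lem:yes}
If $\sigma$ is coverable, then $\OPT\ge(1-\eta)|I|$.
\end{lemma}
\begin{proof}
Let $A$ be as in the definition. In each gadget of index $u\notin A$, choose an option $j$ of $u$ contained in $A$. Put in $F$, at their nominal prices, all blue edges of the gadget that come from blocks of direction $j$. In phase $t$ this gives $\lambda_tD_t^\ell$ edges of price $\theta_{t,\ell}$ for each $\ell\in[L_t]$, which are worth $\lambda_tL_t\gamma_t=\alpha_t/C_t$ altogether. The total price of $F$ is therefore $|I|-|A|$.

To see that this pair is sellable, let $e\in F$ join $(x,w\kappa)$ to $(y,w)$ in a gadget $g$, and let $\Lambda$ be the line of $y$. Let $X(g,\Lambda,w\kappa)$ consist of the vertices $(a,w\kappa)$ of $g$ with $a$ in the block of $\Lambda$, together with all their descendants in the red tree. Every red edge leaving this set has cost $p(e)$.

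The set meets no edge of $F$ from another gadget, because the helpers used by $F$ are anchored at $v_0$ or at sites with index in $A$. Within $g$, it meets only those edges of $F$ that come from the block of $\Lambda$. Such an edge, from $(x',w'\kappa')$ to $(y',w')$, leaves the set only if $w'\kappa'=w\kappa$. The block has one edge of color $\kappa$, so $e$ is the only edge of $F\cup R_{<p(e)}$ leaving the set. Hence $e$ lies on no cycle of that graph.
\end{proof}

\begin{lemma}
\label{lem:no}
If $\sigma$ is mixing, then $\OPT\le(1/4+10\eta)|I|$.
\end{lemma}
\begin{proof}
Take an optimal pair as in Lemma~\ref{lem:sell}. Write $v\equiv_\theta v'$ if $v$ and $v'$ are joined by a path of edges of weight less than $\theta$. The blue edges bought at price $\theta$ form a forest after the classes of $\equiv_\theta$ are contracted.

A site $v$ of phase $t\ge1$ is \emph{reserved} if $v\equiv_{\theta_{t,L_t}}v_0$. The root is also reserved. For a gadget $g$, let $r_g$ be the fraction of its sites that are reserved. Call a type \emph{usable} in $g$ if the anchor of its helpers is reserved, and let $\rho_g$ be the largest fraction of usable types in any one direction. We first bound the revenue from the prices of a single phase $t$. We drop $t$ from the subscripts of its parameters, and let $N=C|I|$ be the number of its gadgets.

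\medskip\noindent\emph{Step 1: partitions of the selector graph.}
For a gadget $g$ of the phase and a word $w$ with $0\le|w|\le L$, define a partition $\Pi_g(w)$ of the vertices of $H$. Two vertices $a,a'$ are in the same part if $(a,w)\equiv_{\theta_{|w|}}(a',w)$. The part of those $a$ with $(a,w)\equiv_{\theta_{|w|}}v_0$, if any, is the \emph{root part}. Since $(a,w\kappa)\equiv_{\theta_{|w|}}(a,w)$, the partition $\Pi_g(w\kappa)$ refines $\Pi_g(w)$. Let $\psi_g(w)$ be the sum of $\col(Z)$ over the parts $Z$ of $\Pi_g(w)$ other than the root part.

If a helper shares a part of $\Pi_g(w)$ with a point, it also does so in $\Pi_g(\emptyset)$. Its anchor is then $\equiv_\gamma$-equivalent to $v_0$. As $\gamma$ is at most every cost of an earlier phase, the anchor is reserved, and the type is usable.

If a site $(x,w')$ is reserved, then $x$ is in the root part of $\Pi_g(w)$ for every prefix $w$ of $w'$. So, on average over the words $w$ of any given length, at most $(1-r_g)m^d$ points lie outside the root part. Since $s_tm^d=\lambda D$, Lemma~\ref{lem:selector} gives
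\begin{equation}
\label{eq:psi}
\E_w\,\psi_g(w)\le\lambda D\big((1-r_g)\rho_g+2\eta\big).
\end{equation}

\medskip\noindent\emph{Step 2: the edges bought at one price.}
Fix $\ell\in[L]$, and let $S$ be the set of all blue edges, of any phase, bought at price $\theta=\theta_\ell$. The vertices $(a,w)$ of this phase with $|w|=\ell$ are \emph{current}. Those with $|w|<\ell$, all vertices of earlier phases, and $v_0$ are \emph{old}. By the choice of $C$, the number of old vertices is at most
\[
N\nu(1+D+\dots+D^{\ell-1})\le2N\nu D^{\ell-1}\le4\eta\lambda ND^\ell,
\]
where we used $\nu/D=\lambda(1/s_t+d/m)\le2\eta\lambda$.

Every $\theta$-cluster contains exactly one vertex that is old or current. Move each end of each edge of $S$ to this vertex of its cluster, which does not change its $\equiv_\theta$-class. Each edge then joins one of the following:
\begin{itemize}
\item[(a)] two old vertices;
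\item[(b)] two current vertices with the same gadget and the same word;
\item[(c)] a current vertex $(x,w\kappa)$ and the old vertex $(y,w)$, where $xy$ has color $\kappa$;
\item[(d)] a current vertex and $v_0$.
\end{itemize}
Indeed, edges of nominal price above $\theta$ fall under (a), those of nominal price $\theta$ under (c), and the other edges of this phase under (b). For an edge of a later phase, the point end moves to $v_0$, so the edge falls under (a) or (d).

Contract the classes of $\equiv_\theta$, and then identify all classes containing an old vertex into one vertex $o$. Each identification lowers the rank of $S$ by at most one. So some $S'\subseteq S$ with $|S'|\ge|S|-4\eta\lambda ND^\ell$ is a forest in the resulting graph. It contains no edge of kind (a).

Assign each edge of $S'$ to a triple $(g,w\kappa,Z)$, where $(a,w\kappa)$ is a current end of the edge, $g$ is the gadget of that vertex, and $Z$ is the part of $\Pi_g(w)$ containing $a$. The two ends of the edge are $\equiv_{\theta_{\ell-1}}$-equivalent. Hence in case (b) both ends give the same triple, in case (c) the set $Z$ induces an edge of color $\kappa$, and in case (d) it is the root part.

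Suppose that $Z$ splits into $\mu$ parts in $\Pi_g(w\kappa)$. The edges assigned to the triple form a forest whose current ends occupy at most $\mu$ vertices and whose old ends are at $o$. There are at most $\mu-1$ such edges if all are of kind (b), and at most $\mu$ otherwise. Summing over all triples, we get
\begin{equation}
\label{eq:count}
|S|\le4\eta\lambda ND^\ell+\sum_g\sum_{|w|=\ell-1}
\Big(\psi_g(w)+\sum_\kappa\big(|\Pi_g(w\kappa)|-|\Pi_g(w)|+1\big)\Big).
\end{equation}

\medskip\noindent\emph{Step 3: summing over the prices of the phase.}
Let $\pi_{g,\ell}$ be the average of $|\Pi_g(w)|$ over the words of length $\ell$. From \eqref{eq:psi}, \eqref{eq:count}, and $1\le\eta\lambda$,
\[
\theta_\ell|S|\le\gamma\sum_g\Big(\pi_{g,\ell}-\pi_{g,\ell-1}+\lambda\big((1-r_g)\rho_g+7\eta\big)\Big).
\]
When we sum over $\ell\in[L]$, the differences telescope to at most $\nu\le\eta\lambda L$. Since $N\gamma\lambda L=\alpha_t|I|$, the revenue from the prices of phase $t$ is at most
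\begin{equation}
\label{eq:phase}
\alpha_t|I|\,\big(\E_g[(1-r_g)\rho_g]+8\eta\big).
\end{equation}

\medskip\noindent\emph{Step 4: summing over the phases.}
For $0\le t\le\tau$, let $f_t(u)$ be the fraction of reserved sites among those of phase $t$ and index $u$, and let $r_t=\E f_t$. For $t\ge1$, put $\bar f_t(u)=\E[f_{t'}(u)\mid t]$. By the definition of the anchors, a gadget $g$ of phase $t$ and index $u$ has $\rho_g=(\bar f_t)^*(u)$. As $\sigma$ is mixing, the average over the gadgets of phase $t$ satisfies
\[
\E_g[(1-r_g)\rho_g]\le(1-r_t)\,\E\bar f_t+\eta=(1-r_t)\,\E[r_{t'}\mid t]+\eta .
\]
Summing \eqref{eq:phase} over $t$ and applying Lemma~\ref{lem:dag}, we obtain
\[
\OPT\le|I|\big(\E[r_{t'}(1-r_t)]+9\eta\big)\le(1/4+10\eta)|I| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\eta$ so that $(1-\eta)/(1/4+10\eta)>4-\varepsilon$, and combine Lemmas~\ref{lem:select}, \ref{lem:yes}, and~\ref{lem:no}. The red costs come from a finite set of rationals depending only on $\eta$. Multiplying by a common denominator puts them in $\{1,\dots,W\}$ for a constant $W$.
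\end{proof}

\section{The Claim-Half Algorithm}
\label{sec:alg}

\begin{theorem}
\label{thm:alg}
\StackMST\ with cost ratio at most $W$ has a deterministic $(4-1/W)$-approximation algorithm running in time $n^{O(W)}$.
\end{theorem}

We show that an optimal solution breaks into pieces of $O(W)$ vertices with little loss. The algorithm packs such pieces fractionally, ignoring all interactions between them other than overlaps. It then lets each piece claim about half of the clusters that the packing offers it. An edge depends on only two clusters, so a quarter of the value survives, whatever the size of the pieces.

By scaling and Lemma~\ref{lem:reduce}, we assume from now on that the instance is reduced and that its red costs lie in $[1,W]$. Fix a maximal forest $J$ of blue edges. Every vertex is incident to a blue edge, and the follower buys at most $|J|$ blue edges. Therefore
\begin{equation}
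\label{eq:J}
n\le2|J|\qquad\text{and}\qquad\OPT\le W|J| .
\end{equation}

A \emph{configuration} is a tuple $K=(Z,\theta,F,p)$, with $\theta\in[1,W]$, such that
\begin{itemize}
\item $Z$ is a nonempty union of $\theta$-clusters, and $|Z|\le8W$;
\item $(F,p)$ is sellable, and all its prices are at most $\theta$;
\item every edge of $F$ has an end in $Z$, and at most one edge of $F$ leaves $Z$.
\end{itemize}
Its \emph{level} is $\theta$, and its \emph{value} is $\val(K)=\sum_{e\in F}p(e)$. Writing $Z_K$ for the vertex set of $K$, we consider the linear program
\begin{equation}
\label{eq:lp}
\LP=\max\Big\{\,|J|+\sum_K\val(K)\,x_K\ :\ \sum_{K:\,v\in Z_K}x_K\le1\ \ \forall v\in V,\quad x\ge0\Big\}.
\end{equation}
The term $|J|$ accounts for edges that will be sold at price $1$ between unclaimed vertices.

For each set $Z$, only one configuration of largest value is needed. To find it, let $\theta$ be the least cost of a red edge leaving $Z$, or $W$ if $Z=V$. Try all blue forests on $Z$, of which there are at most $(|Z|+1)^{|Z|}$ up to parallel edges. Add a blue edge leaving $Z$ if there is one. This edge lies on no cycle of $F\cup R_{<\theta}$, so it does not matter which one is taken. Then give each edge the highest price, up to $\theta$, that keeps the pair sellable. Thus \eqref{eq:lp} can be built and solved in time $n^{O(W)}$.

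\begin{lemma}
\label{lem:relax}
We have $\LP\ge\OPT+3|J|/4$.
\end{lemma}
\begin{proof}
Run Kruskal's algorithm with an optimal pair as in Lemma~\ref{lem:sell}. The vertex sets of the components that appear during the run are the nodes of a binary \emph{merge tree}, with root $V$ and the singletons as leaves. For a node $Z\ne V$, let $e_Z$ be the edge that merges $Z$ with its sibling, and let $\theta_Z$ be its weight. All of $R_{<\theta_Z}$ is examined before $e_Z$, so $Z$ is a union of $\theta_Z$-clusters. If $|Z|\le8W$, the blue edges bought inside $Z$, together with $e_Z$ if it is blue, therefore form a configuration $K_Z$ of level $\theta_Z$.

Set $x_{K_Z}=1$ for the nodes that are maximal subject to $Z\ne V$ and $|Z|\le8W$. These nodes partition $V$, so $x$ is feasible. A bought blue edge belongs to one of the chosen configurations unless it merges two nodes that both have more than $8W$ vertices. The number of such merges is at most the number of minimal nodes with more than $8W$ vertices. These nodes are disjoint, so there are at most $n/(8W)$ of them. By \eqref{eq:J}, the edges missed have total price at most $n/8\le|J|/4$.
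\end{proof}

We now describe the rounding procedure, \emph{Claim-Half}. Given a feasible $x$, list the configurations in its support as $K_i=(Z_i,\theta_i,F_i,p_i)$ for $i=1,\dots,N$, with $\theta_1\ge\dots\ge\theta_N$. Write $x_i$ for $x_{K_i}$. Let $U_i$ be the set of vertices still \emph{free} before step $i$, so that $U_1=V$.

In step $i$, the procedure \emph{claims} a set $Y_i\subseteq Z_i\cap U_i$ that is a union of $\theta_i$-clusters, and sets $U_{i+1}=U_i\setminus Y_i$. It \emph{keeps} an edge $e\in F_i$, at price $p_i(e)$, if both ends of $e$ are in $U_i$ and all its ends in $Z_i$ belong to $Y_i$. After step $N$, it keeps at price $1$ the edges of $J$ with both ends in $U_{N+1}$. An edge kept in step $i$ has an end in $Y_i$, so no edge is kept twice. The rule for choosing $Y_i$ is given in the proof of Lemma~\ref{lem:round}.

\begin{lemma}
\label{lem:valid}
For any choice of the sets $Y_i$, the kept edges form a sellable pair $(F,p)$.
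\end{lemma}
\begin{proof}
Suppose that $e\in F$ lies on a cycle $C$ of $F\cup R_{<p(e)}$. If $C$ meets no $Y_i$, then all its blue edges are in $J$ and $p(e)=1$. Since $R_{<1}$ is empty, $C$ is a cycle of the forest $J$, which is impossible.

Otherwise, let $i$ be the least index such that $C$ meets $Y_i$. No edge kept before step $i$ lies on $C$. In particular $p(e)\le\theta_i$, so no red edge of $C$ leaves $Y_i$. Edges kept after step $i$ have no end in $Y_i$, and at most one edge kept in step $i$ leaves $Y_i$. A cycle cannot cross a cut exactly once, so $C$ lies inside $Y_i$. All its blue edges were then kept in step $i$, contradicting the fact that $(F_i,p_i)$ is sellable.
\end{proof}

\begin{lemma}
\label{lem:round}
The sets $Y_i$ can be chosen deterministically, by comparing at most $2^{8W}$ candidates per step, so that the revenue is at least a quarter of the objective value of $x$ in \eqref{eq:lp}.
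\end{lemma}
\begin{proof}
For $1\le i\le N+1$ and $v\in V$, let
\[
f_i(v)=1-\frac12\sum_{j<i:\ v\in Z_j}x_j\ \in[1/2,1],
\qquad
y_i(v)=\frac{\mathbf 1[v\in U_i]}{2f_i(v)}\ \in[0,1].
\]
For $j<i\le N$, both $Z_j$ and $Y_j$ are unions of $\theta_i$-clusters. So $y_i$ is constant on every $\theta_i$-cluster. Let $P_i$ be the total price of the edges kept in steps $1,\dots,i-1$, and define
\[
\Phi_i=P_i+\sum_{j\ge i}x_j\sum_{e=uv\in F_j}p_j(e)\,y_i(u)y_i(v)+\sum_{uv\in J}y_i(u)y_i(v).
\]
Since $y_1\equiv1/2$, the value $\Phi_1$ is a quarter of the objective value. Also, $\Phi_{N+1}$ is at most the final revenue. Claim-Half chooses $Y_i$ to maximize $\Phi_{i+1}$. It suffices to exhibit a random choice with $\E\Phi_{i+1}\ge\Phi_i$.

With probability $1-x_i$, let $Y_i=\emptyset$. Otherwise, include each $\theta_i$-cluster of $Z_i$ independently, with probability equal to the value of $y_i$ on it. Consider an edge $uv\in F_i$ with both ends free. If its ends lie in different clusters of $Z_i$, it is kept with probability $x_iy_i(u)y_i(v)$. If they lie in the same cluster, or if only $u$ is in $Z_i$, it is kept with probability $x_iy_i(u)$, which is no smaller. So the expected value of $P_{i+1}-P_i$ is at least the term $j=i$ of $\Phi_i$.

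For the other terms, we show that $\E[y_{i+1}(u)y_{i+1}(v)]\ge y_i(u)y_i(v)$ for all $u,v$. A free vertex $v\in Z_i$ stays free with probability
\[
1-\frac{x_i}{2f_i(v)}=\frac{f_{i+1}(v)}{f_i(v)},
\]
so $\E\,y_{i+1}(v)=y_i(v)$. For every other vertex, $y_{i+1}(v)=y_i(v)$ holds with certainty. If $u,v\in Z_i$ are both free, then
\[
\Pr[u,v\in Y_i]\ge x_i\,y_i(u)y_i(v)\ge\Pr[u\in Y_i]\Pr[v\in Y_i],
\]
because $x_i\le1$. The events that $u$ and $v$ stay free are thus nonnegatively correlated, and the inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Solve \eqref{eq:lp} and apply Claim-Half. By Lemmas~\ref{lem:sell}, \ref{lem:valid}, and~\ref{lem:round}, the revenue is at least $\LP/4$. By Lemma~\ref{lem:relax} and \eqref{eq:J}, we have $\LP\ge(1+\frac{3}{4W})\OPT$. So the ratio is at most $4-12/(4W+3)\le4-1/W$.
\end{proof}

\section{Linear Programming Relaxation}
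\label{sec:lp}

We now study the strength and the size of \eqref{eq:lp}. We first determine its integrality gap, with no complexity assumption.

\begin{proposition}
\label{prop:gap}
Every reduced instance with red costs in $[1,W]$ satisfies $\OPT\le\LP\le4\,\OPT$. The supremum of $\LP/\OPT$ over all $W$ and all such instances is $4$.
\end{proposition}
\begin{proof}
The inequalities were proved in Section~\ref{sec:alg}. Apply the construction of Section~\ref{sec:hard} to the selection system with $|I|=1$, $d=1/\eta$, and $s=1$. It is mixing because $f^*=f$. So $\OPT\le1/4+10\eta$, in the cost units of that section, which we keep for all values below. After scaling, the costs lie in $[1,W]$ for some $W\ge n$, and then the size limit on configurations is void.

For a gadget $g$ of phase $t$, a line $\Lambda$, and a color $\kappa$, take the set $X(g,\Lambda,\kappa)$ from the proof of Lemma~\ref{lem:yes}. Take with it, at nominal prices, the blue edges of $g$ that come from the block of $\Lambda$ and meet this set. The cuts used in that proof show that this is a configuration of level $\theta_{t,1}$. For each direction, these configurations have total value $\sum_t\alpha_t=1$.

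A vertex $(a,w)$ with $w\ne\emptyset$ lies in $d$ of the configurations if $a$ is a point. If $a$ is a helper, it lies in one configuration of its own gadget, and in the at most $d$ configurations containing its anchor. So weight $1/(d+1)$ on each configuration is feasible, and gives total value $d/(d+1)\ge1-\eta$.

Finally, split the instance by Lemma~\ref{lem:reduce}. Each configuration restricts to a configuration of every new instance that it meets, with the same total value. The optima also add up. Hence some reduced instance has $\LP/\OPT\ge(1-\eta)/(1/4+10\eta)$, which tends to $4$ as $\eta\to0$.
\end{proof}

Most variables of \eqref{eq:lp} can be dropped at a small loss. For an integer $h\ge1$, let $\LP_h$ be the optimum of \eqref{eq:lp} restricted to configurations $(Z,\theta,F,p)$ in which $Z$ is a union of at most $h$ $\theta$-clusters. Let $q\le\OPT$ be the revenue of Best-out-of-$k$.

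\begin{proposition}
\label{prop:small}
On reduced instances with red costs in $[1,W]$,
\[
\LP_h\ge\OPT-\frac{4q\log_2(2W)}{h}
\qquad\text{and}\qquad
\LP_2\ge\frac{\LP_h}{h}.
\]
\end{proposition}
\begin{proof}
Suppose that there are $n_\theta\ge2$ $\theta$-clusters. Each is left by a blue edge, so the common price $\theta$ sells at least $n_\theta/2$ edges. Rounding $\theta$ up to a red cost does not change the clusters. Hence $n_\theta\le2q/\theta$.

In the merge tree of Lemma~\ref{lem:relax}, call a node $Z\ne V$ \emph{good} if $|Z|\le8W$ and $Z$ contains at most $h$ $\theta_Z$-clusters. Call it \emph{bad} otherwise. Singletons are good, so the maximal good nodes partition $V$. Give weight $1$ to their configurations $K_Z$. A bought blue edge is missed only if it merges two bad nodes.

Suppose that $k_i$ missed edges have their price in $[2^i,2^{i+1})$, and mark the $k_i$ nodes that they create. Among the $2k_i$ children of marked nodes, at most $k_i$ have a marked node in their subtree. Indeed, sending each such child to a highest marked node in its subtree is injective. The other children are bad and pairwise disjoint. Each of them has more than $8W$ vertices or contains more than $h$ $2^i$-clusters. Therefore
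\[
k_i\le\frac n{8W}+\frac{2q}{2^ih}.
\]
Summing $2^{i+1}k_i$ over $0\le i\le\lfloor\log_2W\rfloor$, the total price missed is at most $n/2+4q\log_2(2W)/h$. The term $|J|\ge n/2$ in the objective pays for the first summand. This proves the first inequality.

For the second, take a solution attaining $\LP_h$. Replace each configuration $K$ having three or more clusters by its restrictions to all pairs of these clusters, each with weight $x_K/h$. A restriction retains the edges whose ends in $Z_K$ all lie in the pair. No vertex has its load increased, and each edge of $K$ is retained at least once.
\end{proof}

\begin{theorem}
\label{thm:fast}
\StackMST\ with cost ratio at most $W$ has deterministic approximation algorithms with
\begin{itemize}
\item ratio $4+\varepsilon$ and running time $(2W)^{O(W)}n^{O(\log(2W)/\varepsilon)}$, for every $0<\varepsilon\le1$;
\item ratio $12\sqrt{\log_2(2W)}$ and running time $(2W)^{O(W)}n^{O(1)}$.
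\end{itemize}
\end{theorem}
\begin{proof}
We treat each reduced instance separately. The clusters form a laminar family, so there are at most $2n$ of them. Thus the program defining $\LP_h$ needs at most $(2n)^h$ variables. It can be built, solved, and rounded by Claim-Half in time $(2W)^{O(W)}n^{O(h)}$, with revenue at least $\LP_h/4$.

For $h=\lceil20\log_2(2W)/\varepsilon\rceil$, Proposition~\ref{prop:small} gives $\LP_h\ge(1-\varepsilon/5)\OPT$. The ratio is then at most $4/(1-\varepsilon/5)\le4+\varepsilon$.

For the second algorithm, return the better of Best-out-of-$k$ and the rounding of a solution attaining $\LP_2$. If $a$ is the resulting revenue, Proposition~\ref{prop:small} gives, for every $h$,
\[
\OPT\le h\,\LP_2+\frac{4q\log_2(2W)}h\le\Big(4h+\frac{4\log_2(2W)}h\Big)\,a .
\]
Taking $h=\lceil\sqrt{\log_2(2W)}\,\rceil$ completes the proof.
\end{proof}

The value of $W$ produced by Theorem~\ref{thm:hard} grows very rapidly with $1/\varepsilon$. It would be interesting to know how fast the best ratio approaches $4$, and what it is for red costs in $\{1,2\}$.

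\end{document}
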